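\documentclass[draftcls,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\vek}[1]{\mathbf{#1}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\SR}{\mathcal{S}}
\newcommand{\SC}{\mathcal{S}^{\mathrm{c}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{The Service Rates of Codes under Linear Compression and their Application to Short Substitutes for the Binary Simplex Codes}
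\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region of a linear code describes the request rates that a storage system can sustain when every contacted server transmits its whole content. We ask what the same stored data can sustain when files are long and a server may transmit a linear function of its content, at a cost proportional to the size of the message. The hyperplane bound of Kazemi, Kurz and Soljanin remains valid, and the binary simplex codes and their non-systematic first order Reed-Muller codes gain nothing. For $k\ge2$ files, the region grows by a factor of at most $k/2$. This is sharp as the field size grows, and sharp up to a constant for binary codes. Our main result is a binary code of length $n=2^{O(\varepsilon^{-4}\log^3k)}$ which, with compression, serves every demand of total rate up to $(1/2-\varepsilon)n$ on servers of unit capacity. Without compression, a binary code needs exponential length for this whenever $\varepsilon<1/6$ is fixed. We also prove that with linear compression it needs length $2^{\Omega(\min\{k,1/\varepsilon\})}$. Thus, quasi-polynomial length is possible exactly when $1/\varepsilon$ is polylogarithmic in $k$.
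\end{abstract}

\section{Introduction}

A storage system that does not know which of its files will be popular should be able to turn all of its servers to any one of them. The binary simplex code does this remarkably well. It stores $k$ files on $n=2^k-1$ servers of unit capacity and serves every demand of total rate at most $(n+1)/2$. Its drawback is the exponential number of servers.

The service rate region of a code is the set of all demands that it can serve. Kazemi, Kurz and Soljanin~\cite{KKS} bounded this region by viewing the servers as points of a projective space. Their \emph{hyperplane bound} says that the files outside a hyperplane cannot be served faster than the total capacity of the servers outside it. This bound is exact for the binary simplex codes. For the first order Reed-Muller codes they needed a second argument, which counts the servers in a recovery set.

These two arguments differ in nature. The first locates the information about a file. The second relies on each contacted server sending everything that it stores. A file, however, is a long vector to which the code is applied coordinate by coordinate, and a server could send just a few linear combinations of its coordinates. In this paper, we ask how much service the same stored data can provide if the servers compress in this way. For the codes in~\cite{KKS}, both arguments survive. In general the second one fails by a factor linear in $k$, and a binary code of quasi-polynomial length can be almost as efficient as the simplex code although all of its recovery sets are large.

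\subsection{Previous and Related Work}

The service rate problem is surveyed in~\cite{survey}. Bounds and exact regions have since been obtained from polytopes, designs and dual codewords, see e.g.,~\cite{polytope,LS,LSL,YSZ,YCB}. The least number of servers for a prescribed region is studied in~\cite{KKSS,KRS}. In these works, requests are served by recovery sets. Serving every file at a rate $\Omega(n)$ in this way is essentially local decoding with a constant number of queries~\cite{KT,Efremenko}. The known exponential bound for two queries~\cite{GKST} rules out short codes once the rate exceeds $n/3$ by a constant factor (Proposition~\ref{prop:classical}).

Partial downloads are central to the repair of failed nodes~\cite{Dimakis}. For scalar codes, the schemes of~\cite{SPDC,GW} pass to a proper subfield, and those of~\cite{CT} use nonlinear maps on a large prime field. Neither resource is available for a binary code. A single request in our model is an instance of distributed linear computation, whose capacity Sun has recently studied for configurations of four subspaces~\cite{Sun1} and for generic symmetric configurations~\cite{Sun2}. Our main problem is to find one short binary code from which each of the $k$ files can be computed with a small and evenly spread download.

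Several of our tools are borrowed. Combining many codewords by multiplying them with low-degree functions is familiar from packed secret sharing~\cite{FY,ChenCramer}, private information retrieval~\cite{FGHK} and homomorphic secret sharing~\cite{FIKW}. Up to low-degree terms, the columns of our main code are the outputs of the Nisan-Wigderson generator~\cite{NW} for the majority function. Its decoder uses the property of majority that underlies its optimal algebraic immunity~\cite{Smolensky,DMS}. The outer code in Theorem~\ref{thm:loglog} is a matching vector code with bounded inner products~\cite{DGY}. Lemma~\ref{lem:pairs} is in the spirit of Kneser's theorem for products of codes~\cite{MZ}.

\subsection{Main Contributions}

We define the service rate region under linear compression and show that the outer bounds of~\cite{KKS} for the binary simplex and first order Reed-Muller codes still hold (Corollary~\ref{cor:hyper} and Theorem~\ref{thm:rigid}). We then determine the largest gain from compression. Its supremum over all codes of dimension $k\ge2$ and all finite fields is exactly $k/2$, and binary codes gain a factor $\Omega(k)$ for infinitely many $k$ (Theorem~\ref{thm:gain}).

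Our main results concern the shortest binary code that, with linear compression and unit capacities, serves all demands of total rate up to $(1/2-\varepsilon)n$. For $k\ge2$ and $0<\varepsilon<1/2$, Theorems~\ref{thm:main} and~\ref{thm:converse} show that its length satisfies
\[
\min\Bigl\{\frac k2,\frac1{32\varepsilon}\Bigr\}-19\;\le\;\log_2 n\;\le\;\frac{16\lceil\log_2k\rceil^3}{\varepsilon^4}.
\]
Without compression, $\log_2n\ge(1-6\varepsilon)k-4$. For $\varepsilon=0$, the simplex code remains shortest up to a constant factor. If a smaller constant than $1/2$ is acceptable, length $k^{O(\log\log k)}$ suffices (Theorem~\ref{thm:loglog}).

We keep the storage model of~\cite{KKS}, in which a server holds one linear combination of whole files. In particular, files are not cut up and spread over the servers. Capacity limits what a server transmits, and not what it reads or computes. Our converses concern linear compression only, and we do not decide whether polynomial length is possible for fixed $\varepsilon$. \textit{Lemmas and corollaries are proved in the Appendix.}

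\section{Problem Statement}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $\vek{e}_i$ for the $i$th unit vector, $\langle\vek{x}\rangle$ for the span of $\vek{x}$, and $\wt$ for the Hamming weight. Logarithms have base two, and inequalities between real vectors are coordinatewise. A matrix $\G\in\F_q^{k\times n}$ has columns $\vek{g}_l=(g_{l,1},\dots,g_{l,k})^\top$, $l\in[n]$. Repeated and zero columns are allowed, and a generator matrix has rank $k$. For $s\ge0$, let
\[
\Sigma(s)=\Bigl\{\bl\in\mathbb{R}^k_{\ge0}:\sum_{i=1}^k\lambda_i\le s\Bigr\}.
\]

\subsection{Service Rate of Codes}

The files are vectors $f_1,\dots,f_k\in\F_q^m$. Server $l$ stores $y_l=\sum_jg_{l,j}f_j$ and has capacity $\mu_l$. A \emph{recovery set} for $f_i$ is a minimal set of servers whose columns have $\vek{e}_i$ in their span. Let $\mathcal{P}_i\subseteq\mathbb{R}^n$ be the convex hull of the indicator vectors of these sets. The service rate region $\SR(\G,\bmu)$ consists of all $\bl\in\mathbb{R}^k_{\ge0}$ such that
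\begin{equation}\label{eq:load}
\sum_{i=1}^k\lambda_i\vek{r}^{(i)}\le\bmu
\end{equation}
for some $\vek{r}^{(i)}\in\mathcal{P}_i$, $i\in[k]$. We omit $\bmu$ when all capacities are one.

\subsection{Service Rate under Linear Compression}

Suppose that server $l$ sends $\mathbf{L}_ly_l$ for a matrix $\mathbf{L}_l$ over $\F_q$, and that these messages always determine $f_i$. Then $f_i$ is a linear function $\sum_l\mathbf{B}_l\mathbf{L}_ly_l$ of the messages. Only the product $\A_l=\mathbf{B}_l\mathbf{L}_l$ matters, and $\A_ly_l$ can be conveyed with $\rank\A_l$ symbols.

\begin{definition}
A \emph{scheme} of file length $m\ge1$ for a non-zero vector $\vek{e}\in\F_q^k$ is a tuple of matrices $\A_1,\dots,\A_n\in\F_q^{m\times m}$ with
\begin{equation}\label{eq:scheme}
\sum_{l=1}^n\vek{g}_l\otimes\A_l=\vek{e}\otimes\I_m.
\end{equation}
Its \emph{download vector} is $(\rank\A_l/m)_{l\in[n]}$. A scheme for $f_i$ is a scheme for $\vek{e}_i$, and $\mathcal{D}_i$ is the closure of the set of download vectors of all schemes for $f_i$. The \emph{compressed service rate region} $\SC(\G,\bmu)$ consists of all $\bl\in\mathbb{R}^k_{\ge0}$ such that \eqref{eq:load} holds for some $\vek{r}^{(i)}\in\mathcal{D}_i$.
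\end{definition}

Direct sums of schemes are schemes, so $\mathcal{D}_i$ is convex. A recovery set gives a scheme with $m=1$. Hence $\mathcal{P}_i\subseteq\mathcal{D}_i$ and $\SR(\G,\bmu)\subseteq\SC(\G,\bmu)$. The inclusion can be strict.

\begin{example}
The systematic generator matrix of $\mathrm{RM}_2(1,4)$ has as columns the $16$ vectors $\vek{a}\in\F_2^5$ of odd weight. Add a sixth file to the contents of the five systematic servers. A recovery set for $f_6$ supports a dual codeword of $\mathrm{RM}_2(1,4)$, so it has at least four elements. Recovery sets therefore serve $f_6$ at rate at most $4$.

Now take $m=5$ and $\A_{\vek{a}}=\vek{a}\vek{a}^\top$. An even number of odd-weight vectors have ones in any three or fewer given positions, so $\sum_{\vek{a}}a_j\A_{\vek{a}}=0$ for $j\in[5]$. The matrices of the five systematic servers sum to $\I_5$. Thus, one bit from each server yields five bits of $f_6$, and $f_6$ is served at rate $5$.
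\end{example}

\section{Geometric View on Compression Schemes}

We first turn a scheme into a configuration of subspaces, with one coordinate for each transmitted symbol.

\begin{lemma}\label{lem:subspace}
Let $(\A_l)$ be a scheme of file length $m$ for $\vek{e}$.
\begin{enumerate}
\item[(a)] Let $N_0$ be the sum of $\rank\A_l$ over the servers with $\vek{g}_l\in\langle\vek{e}\rangle\setminus\{\vek{0}\}$. If $N_0<m$, there is a scheme $(\A'_l)$ of file length $m-N_0$ for $\vek{e}$ with $\rank\A'_l\le\rank\A_l$ for all $l$, and $\A'_l=0$ whenever $\vek{g}_l\in\langle\vek{e}\rangle$.
\item[(b)] Let $\vek{x}_1,\dots,\vek{x}_N$ be the list in which each $\vek{g}_l$ is written $\rank\A_l$ times. Let $\K=\F_{q^k}$, and for an $\F_q$-linear map $\theta:\F_q^k\to\K$ put $\D_\theta=\operatorname{diag}(\theta(\vek{x}_1),\dots,\theta(\vek{x}_N))$. There is an $m$-dimensional subspace $C\subseteq\K^N$ such that, for every such map $\eta$ with $\eta(\vek{e})\ne0$,
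\[
\dim\D_\eta C=m\qquad\text{and}\qquad\D_\eta C\;\cap\sum_{\theta:\,\theta(\vek{e})=0}\D_\theta C=\{\vek{0}\}.
\]
\end{enumerate}
\end{lemma}

For $\vek{r}\in\mathbb{R}^n$ and $X\subseteq\F_q^k$, let $r(X)=\sum_{l:\vek{g}_l\in X}r_l$ and $|\vek{r}|=\sum_lr_l$.

\begin{lemma}\label{lem:ineq}
Let $\vek{r}\in\mathcal{D}_i$.
\begin{enumerate}
\item[(a)] If a hyperplane $\mathcal{H}$ does not contain $\vek{e}_i$, then $r(\F_q^k\setminus\mathcal{H})\ge1$.
\item[(b)] If a subspace $\mathcal{F}$ does not contain $\vek{e}_i$, then $r(\F_q^k\setminus\mathcal{F})+r\bigl((\mathcal{F}+\langle\vek{e}_i\rangle)\setminus\mathcal{F}\bigr)\ge2$.
\item[(c)] If $q=2$ and some hyperplane contains neither $\vek{e}_i$ nor any column, then $|\vek{r}|+2r(\{\vek{e}_i\})\ge3$.
\end{enumerate}
\end{lemma}

Part (b) reflects the loss of one half that is familiar from interference alignment~\cite{CJ}. Part (a) extends \cite[Corollaries 2 and 3]{KKS} as follows.

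\begin{corollary}\label{cor:hyper}
For every $\bl\in\SC(\G,\bmu)$ and every hyperplane $\mathcal{H}$,
\[
\sum_{i:\,\vek{e}_i\notin\mathcal{H}}\lambda_i\le\sum_{l:\,\vek{g}_l\notin\mathcal{H}}\mu_l.
\]
If $s\vek{e}_i\in\SC(\G)$ for all $i\in[k]$, then the code has minimum distance at least $s$.
\end{corollary}

\section{Simplex and First Order Reed-Muller Codes}

\begin{theorem}\label{thm:rigid}
Let $k\ge2$. Then $\SC(\G)=\SR(\G)$ for the binary simplex code, and for $\mathrm{RM}_2(1,k-1)$ with the non-systematic generator matrix whose columns are the vectors with last coordinate one. For the systematic generator matrix of $\mathrm{RM}_2(1,k-1)$, whose columns are the vectors of odd weight, every $\bl\in\SC(\G)$ satisfies
\begin{equation}\label{eq:sys}
\sum_{i\notin J}\lambda_i+\sum_{j\in J}(3\lambda_j-2)\le2^{k-1}\qquad\text{for all }J\subseteq[k],
\end{equation}
and for $k\ge3$ the largest rate of a single file remains $(2^{k-1}+2)/3$.
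\end{theorem}

\begin{proof}
\underline{Converse}: Let $\bl\in\SC(\G)$, with vectors $\vek{r}^{(i)}$ as in \eqref{eq:load}. Corollary~\ref{cor:hyper} for the hyperplane $\sum_jx_j=0$ gives $\bl\in\Sigma(2^{k-1})$ for the simplex code and $\bl\in\Sigma(2^{k-2})$ for the non-systematic Reed-Muller code.

By \eqref{eq:load}, $\sum_i\lambda_i|\vek{r}^{(i)}|\le n$. Since no column is repeated, also $\lambda_ir^{(i)}(\{\vek{e}_i\})\le1$. Thus $\lambda_i|\vek{r}^{(i)}|\ge3\lambda_i-2$ whenever Lemma~\ref{lem:ineq}(c) applies. In the non-systematic case it applies to $f_k$ with the hyperplane $x_k=0$. For $i<k$, no column equals $\vek{e}_i$, so Lemma~\ref{lem:ineq}(b) with $\mathcal{F}=\{\vek{0}\}$ gives $|\vek{r}^{(i)}|\ge2$. Hence
\begin{equation}\label{eq:nonsys}
2\sum_{i<k}\lambda_i+3\lambda_k-2\le2^{k-1}.
\end{equation}
In the systematic case, Lemma~\ref{lem:ineq}(c) applies to every file with the hyperplane $\sum_jx_j=0$, and Lemma~\ref{lem:ineq}(a) gives $|\vek{r}^{(i)}|\ge1$. This proves \eqref{eq:sys}.

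\underline{Achievability}: By \cite[Theorems 1 and 2]{KKS}, $\SR(\G)=\Sigma(2^{k-1})$ for the simplex code, and for the non-systematic Reed-Muller code $\SR(\G)$ is the part of $\Sigma(2^{k-2})$ that satisfies \eqref{eq:nonsys}. In the systematic case with $k\ge3$, recovery sets serve any one file at rate $(2^{k-1}+2)/3$ \cite[proof of Theorem 3]{KKS}.
\end{proof}

\section{The Largest Gain from Compression}

To pass from $\F_Q$, $Q=2^s$, to the binary field, we use a \emph{multiplication formula of length $L$}. This is an identity
\[
xy=\sum_{\nu=1}^L\alpha_\nu(x)\beta_\nu(y)\,\omega_\nu\qquad(x,y\in\F_Q)
\]
with $\F_2$-linear forms $\alpha_\nu,\beta_\nu:\F_Q\to\F_2$ and constants $\omega_\nu\in\F_Q$. Expanding $x$ and $y$ in a basis gives one with $L=s^2$. For any $\G\in\F_Q^{k\times n}$, let $\G^\flat\in\F_2^{k\times nL}$ have the columns $\alpha_\nu(\vek{g}_l)$, $(l,\nu)\in[n]\times[L]$, where $\alpha_\nu$ acts entrywise.

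\begin{lemma}\label{lem:descent}
Suppose that $\G$ has a scheme of file length $m$ for $f_i$ whose matrices have rank at most one and vanish outside a set $\Lambda$ of servers. Then $\G^\flat$ has a scheme of file length $sm$ for $f_i$ whose matrices have rank at most one and vanish outside $\Lambda\times[L]$.
\end{lemma}

\begin{theorem}\label{thm:gain}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] For every generator matrix $\G\in\F_q^{k\times n}$ and every $\bmu$, we have $\SC(\G,\bmu)\subseteq\frac k2\,\SR(\G,\bmu)$.
\item[(b)] For no $k$ can $k/2$ be replaced by a smaller number that is valid for all $q$, even if $q$ is prime and all capacities are one.
\item[(c)] For infinitely many $k$, there is a binary generator matrix with $n\le28k$ for which the largest rate of $f_1$ is at most $448$ in $\SR(\G)$ and at least $(k-9)/2$ in $\SC(\G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Converse}: For (a), it suffices to show that $\frac k2\vek{r}\in\mathcal{P}_i+\mathbb{R}^n_{\ge0}$ for every $\vek{r}\in\mathcal{D}_i$. Otherwise, separation gives prices $c_l\ge0$ such that every recovery set for $f_i$ costs at least one, while $\sum_lc_lr_l<2/k$. Put $U(x)=\sum_{l:c_l\ge x}r_l$.

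For $0<x<1/k$, let $\mathcal{F}$ be the span of the columns of price less than $x$, and choose a basis of $\mathcal{F}$ among them. This basis costs less than one, so $\vek{e}_i\notin\mathcal{F}$ and $\dim\mathcal{F}\le k-1$. If $\vek{g}_l\in(\mathcal{F}+\langle\vek{e}_i\rangle)\setminus\mathcal{F}$, then the basis and server $l$ together contain a recovery set, so $c_l\ge1-(k-1)x$. Every column outside $\mathcal{F}$ has price at least $x$. Lemma~\ref{lem:ineq}(b) therefore gives $U(x)+U(1-(k-1)x)\ge2$. Integrating over $0<x<1/k$, we reach the contradiction
\[
\frac2k\le\int_0^{1/k}U+\frac1{k-1}\int_{1/k}^1U\le\int_0^\infty U=\sum_lc_lr_l.
\]

\underline{Achievability over large fields}: Fix $m\ge1$, and put $w=m+k-2$ and $n=w+m$. Index the servers by $n$ distinct elements $x$ of any field with $q\ge n$, and let $\vek{g}_x=(x^w,1,x,\dots,x^{k-2})^\top$. Any $k-1$ columns are independent in their last $k-1$ coordinates. Hence recovery sets for $f_1$ have at least $k$ elements, and serve $f_1$ at rate at most $n/k$.

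Regard each file as a polynomial of degree less than $m$, and let server $x$ send the value at $x$ of the polynomial that it stores. This value is $x^wf_1(x)+\psi(x)$, where $\psi$ is one polynomial of degree less than $w$. The sum has degree less than $n$, so interpolation recovers it, and its top $m$ coefficients are $f_1$. Thus $m\vek{e}_1\in\SC(\G)$. The gain is at least $km/(2m+k-2)$, which tends to $k/2$. This proves (b).

\underline{Achievability over $\F_2$}: Over $\F_{256}$ there are curves of arbitrarily large genus $\gamma$ with $(15-o(1))\gamma$ rational points~\cite{GS}. On such a curve, choose distinct rational points $O,P_1,\dots,P_\gamma,Z_1,\dots,Z_{7\gamma}$. By the Riemann-Roch theorem, if $\deg E\ge2\gamma-1+b$, the functions in $\mathcal{L}(E)$ take arbitrary prescribed values at any $b$ rational points outside the support of the divisor $E$. Moreover,
\[
V=\mathcal{L}(4\gamma O-P_1-\dots-P_\gamma)
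\]
has dimension $2\gamma+1$. Let $u_1=1$, and let $u_2,\dots,u_k$ be a basis of $V$ over $\F_2$, so that $k=16\gamma+9$. Define $\G$ by $g_{l,j}=u_j(Z_l)$, and form $\G^\flat$ with $s=8$ and $L=64$. It has $448\gamma\le28k$ columns. It has rank $k$, because a non-zero function in $\mathcal{L}(4\gamma O)$ has at most $4\gamma$ zeros and the forms $\alpha_\nu$ have no common non-zero root.

Any $\gamma$ binary servers lie over at most $\gamma$ points $Z_l$, and some $u\in V$ equals one at these points. The binary codeword given by $u_1+u$ involves the first row and vanishes on these servers, so they contain no recovery set for $f_1$. Hence recovery sets serve $f_1$ at rate at most $448$.

Choose a linear map $\phi:\F_{256}^\gamma\to\mathcal{L}((3\gamma-1)O)$ such that $\phi(f)$ takes the values $f$ at $P_1,\dots,P_\gamma$. Let server $l$ of $\G$ send $\phi(y_l)(Z_l)$. This is the value at $Z_l$ of $\sum_ju_j\phi(f_j)\in\mathcal{L}((7\gamma-1)O)$. The $7\gamma$ messages determine this function, and its values at $P_1,\dots,P_\gamma$ form $f_1$. By Lemma~\ref{lem:descent}, $\G^\flat$ serves $f_1$ at rate $8\gamma=(k-9)/2$. This proves (c).
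\end{proof}

\section{Short Substitutes for the Binary Simplex Codes}

The codes in Theorem~\ref{thm:gain} favor one file. To favor all of them, we need for each $i$ a partition of the servers into groups, on each of which row $i$ is far from having low degree while all other rows have low degree. We obtain these partitions from a standard family of sets.

\begin{lemma}[cf.~\cite{NW}]\label{lem:design}
Let $w>t\ge1$ be integers and $k\le2^t$. A set of size $v=w\lceil6w/t\rceil$ has subsets $S_1,\dots,S_k$ of size $w$ with $|S_i\cap S_j|\le t$ for all $i\ne j$.
\end{lemma}

\subsection{Codes of Quasi-Polynomial Length}

\begin{theorem}\label{thm:main}
For each $k\ge2$ and $0<\varepsilon<1/2$, there is a generator matrix $\G\in\F_2^{k\times n}$ with $\log n\le16\varepsilon^{-4}\lceil\log k\rceil^3$ such that
\[
\SC(\G)\supseteq\Sigma\bigl((\tfrac12-\varepsilon)n\bigr)\qquad\text{and}\qquad\SR(\G)\subseteq\Sigma\Bigl(\frac{n\log n}{k-\log k}\Bigr).
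\]
The schemes have file length $2^{O(\varepsilon^{-2}\log^2k)}$. If $\log n<k-\log k$, as is the case for fixed $\varepsilon$ and large $k$, then also $\SC(\G)\subseteq\Sigma(n/2)$.
\end{theorem}

For fixed $\varepsilon$, compression thus enlarges the region of this code by a factor $\Omega(k/\log^3k)$ in every direction.

\begin{proof}
Let $t=\lceil\log k\rceil$, and let $w=2\rho+1$ be the least odd integer with $w\ge t^2/\varepsilon^2$. Since $t^2/\varepsilon^2>4t^2$, we have $\rho\ge t$ and $w\le\frac32t^2/\varepsilon^2$. Take $S_1,\dots,S_k\subseteq[v]$ from Lemma~\ref{lem:design}. Then $v\le7w^2/t\le16t^3/\varepsilon^4$. For $\vek{x}\in\F_2^w$, let $\Maj(\vek{x})$ be one if $\wt(\vek{x})>\rho$ and zero otherwise. We index $n=2^v$ servers by $\vek{z}\in\F_2^v$ and put
\[
g_{\vek{z},j}=\Maj(\vek{z}|_{S_j})+p_j(\vek{z}),\qquad j\in[k].
\]
Here $p_1,\dots,p_k$ are binary polynomials of degree at most $t$, to be chosen later. Polynomials are identified with the functions that they define.

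\underline{Achievability}: Fix $i$, and fix the coordinates of $\vek{z}$ outside $S_i$. This leaves a group of $2^w$ servers, indexed by $\vek{x}=\vek{z}|_{S_i}$. For $j\ne i$, the function $\Maj(\vek{z}|_{S_j})$ depends on at most $t$ coordinates of $\vek{x}$. Hence, on this group, row $j$ has degree at most $t$. Row $i$ is $\Maj(\vek{x})$ plus a polynomial of degree at most $t$.

Let $m=\sum_{a\le\rho-t}\binom wa$, and regard each file of $m$ bits as a multilinear polynomial of degree at most $\rho-t$ in $w$ variables. Server $\vek{x}$ stores a polynomial of the same kind, and sends its value at $\vek{x}$, which is one bit. The user thus receives all values of a function
\[
\Psi(\vek{x})=\Maj(\vek{x})f_i(\vek{x})+\psi(\vek{x}),\qquad\deg\psi\le\rho.
\]
A polynomial of degree at most $\rho$ is determined by its values on any Hamming ball of radius $\rho$. Indeed, after a translation the center is $\vek{0}$, and a non-zero multilinear polynomial takes the value one at the indicator vector of any of its monomials of least degree. On the ball around $\vek{0}$ we have $\Psi=\psi$, so the user learns $\psi$. On the ball around $\vek{1}$ we have $\Psi+\psi=f_i$, so the user learns $f_i$.

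Averaging over the $n/2^w$ groups gives a vector in $\mathcal{D}_i$ with all entries at most $2^w/(nm)$. As this holds for every $i$, the matrix $\G$ has rank $k$ by \eqref{eq:scheme}, and $\SC(\G)\supseteq\Sigma(nm/2^w)$. Since $\binom wa\le2^w/\sqrt w$ for all $a$,
\[
\frac m{2^w}=\frac12-\frac1{2^w}\sum_{a=\rho-t+1}^{\rho}\binom wa\ge\frac12-\frac t{\sqrt w}\ge\frac12-\varepsilon.
\]

\underline{Converse}: Choose the $p_j$ independently and uniformly. The dual of $\mathrm{RM}_2(t,v)$ has minimum distance $2^{t+1}>k$. Hence, for any non-empty set of at most $k$ servers, the sum of the columns is uniform in $\F_2^k$. Let $b$ be the largest integer less than $(k-\log k)/\log n$. There are at most $n^b$ non-empty sets of at most $b$ servers, so the probability that one of them sums to a unit vector is at most $kn^b2^{-k}<1$. Fix $p_1,\dots,p_k$ for which this does not happen. Every recovery set then has at least $(k-\log k)/\log n$ elements, and summing \eqref{eq:load} over the servers gives the bound on $\SR(\G)$.

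If $\log n<k-\log k$, no column is a unit vector. Lemma~\ref{lem:ineq}(b) with $\mathcal{F}=\{\vek{0}\}$ gives $|\vek{r}|\ge2$ on every $\mathcal{D}_i$, and so $\SC(\G)\subseteq\Sigma(n/2)$.
\end{proof}

\subsection{Lower Bounds on the Length}

For a binary matrix $\G$, let $\chi(\vek{x})$ be the number of columns equal to $\vek{x}$, and put
\[
a_i=\chi(\vek{e}_i),\qquad\pi_i=\sum_{\{\vek{x},\vek{x}+\vek{e}_i\}\ne\{\vek{0},\vek{e}_i\}}\min\{\chi(\vek{x}),\chi(\vek{x}+\vek{e}_i)\},
\]
where the sum is over cosets of $\langle\vek{e}_i\rangle$. Recovery sets of size one and two can serve $f_i$ at rates at most $a_i$ and $\pi_i$, respectively. The next lemma and proposition are the known argument for two-query codes~\cite{GKST} in our notation.

\begin{lemma}\label{lem:entropy}
Every binary $k\times n$ matrix satisfies $\log n\ge\frac2n\sum_{i=1}^k\pi_i$.
\end{lemma}

\begin{proposition}\label{prop:classical}
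If $\G$ is binary and $(\frac12-\varepsilon)n\,\vek{e}_i\in\SR(\G)$ for all $i\in[k]$, then $\log n\ge(1-6\varepsilon)k-4$.
\end{proposition}

\begin{proof}
Let $x_1$, $x_2$, $x_3$ be the rates at which $f_i$ is served by sets of size one, two, and at least three. Then $x_1+2x_2+3x_3\le n$, so $3(x_1+x_2+x_3)\le n+2a_i+\pi_i$. Hence $\pi_i\ge(\frac12-3\varepsilon)n-2a_i$. Now use Lemma~\ref{lem:entropy} and $\sum_ia_i\le n$.
\end{proof}

By Theorem~\ref{thm:main}, a rate near $n/2$ no longer forces any recovery set of size two once the servers compress. It does so again when the rate is within a small multiple of $n/k$ of $n/2$ and few columns are systematic.

\begin{lemma}\label{lem:pairs}
If $\G\in\F_2^{k\times n}$ and $\lambda\vek{e}_i\in\SC(\G)$, then
\[
\pi_i\ge\lambda-a_i-2(k-1)(n-2\lambda+a_i).
\]
\end{lemma}

\begin{theorem}\label{thm:converse}
Let $0\le\varepsilon<1/2$, and let $\G\in\F_2^{k\times n}$ satisfy $(\frac12-\varepsilon)n\,\vek{e}_i\in\SC(\G)$ for all $i\in[k]$. If $\varepsilon=0$, then $n\ge2^{k-18}$. If $\varepsilon>0$, then
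\[
\log n\ge\min\Bigl\{\frac k2,\frac1{32\varepsilon}\Bigr\}-19.
\]
\end{theorem}

\begin{proof}
We show that every integer $0\le\kappa\le k$ with $\kappa\varepsilon\le1/16$ satisfies
\begin{equation}\label{eq:kappa}
\log n\ge\kappa-8\varepsilon\kappa^2-18.
\end{equation}
The right side is at least $\kappa/2-18$, so both claims follow by taking the largest such $\kappa$. We may assume $\kappa\ge4$. Keep only the first $\kappa$ rows of $\G$. Schemes for $f_1,\dots,f_\kappa$ remain schemes, so the hypothesis holds for the new matrix, to which $\vek{g}_l$, $a_i$ and $\pi_i$ now refer.

By Corollary~\ref{cor:hyper}, the sum of two distinct rows has weight at least $(\frac12-\varepsilon)n$. Therefore
\[
(\kappa-2)^2\sum_ia_i\le\sum_l\bigl(\kappa-2\wt(\vek{g}_l)\bigr)^2=\sum_{j,j'}\sum_l(-1)^{g_{l,j}+g_{l,j'}}\le\kappa n+2\varepsilon\kappa^2n.
\]
As $(\kappa-2)^2\ge\kappa^2/4$, we get $\sum_ia_i\le(4/\kappa+8\varepsilon)n$. Lemma~\ref{lem:pairs} gives $\pi_i\ge n/2-4\kappa\varepsilon n-2\kappa a_i$. By Lemma~\ref{lem:entropy},
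\[
\log n\ge\kappa-8\varepsilon\kappa^2-\frac{4\kappa}n\sum_ia_i\ge\kappa-8\varepsilon\kappa^2-16-32\kappa\varepsilon,
\]
which implies \eqref{eq:kappa}.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:converse} show that binary codes with $\SC(\G)\supseteq\Sigma((\frac12-\varepsilon)n)$ and $\log n=(\log k)^{O(1)}$ exist if and only if $1/\varepsilon=(\log k)^{O(1)}$.

\subsection{Codes of Nearly Polynomial Length}

\begin{proposition}[\cite{Chudnovsky,Ballet}]\label{prop:chud}
There is an absolute constant $c_0$ such that, for every $s\ge1$, the field $\F_{2^s}$ has a multiplication formula of length at most $c_0s$.
\end{proposition}

\begin{theorem}\label{thm:loglog}
For each $k\ge4$, there is a generator matrix $\G\in\F_2^{k\times n}$ with $n=k^{O(\log\log k)}$ and $\SC(\G)\supseteq\Sigma(n/(4c_0))$.
\end{theorem}

\begin{proof}
Let $Q=2^s$ be the least power of two with $Q\ge4\log k$. Put $t=m=Q/4$ and $w=Q/2$, and take $S_1,\dots,S_k\subseteq[v]$ from Lemma~\ref{lem:design}, where $v=6Q$. Define a matrix $\G_0$ over $\F_Q$ with servers $\vek{z}\in(\F_Q^*)^v$ and entries $g_{\vek{z},j}=\prod_{a\in S_j}z_a$.

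Fix $i$, and let $\tau\in\F_Q^*$ act on the servers by multiplying the coordinates in $S_i$. Each orbit has $Q-1$ elements. On an orbit, row $j$ has the form $b_j\tau^{|S_i\cap S_j|}$ with $b_j\ne0$. Regard the files as polynomials of degree less than $m$, and let the server with parameter $\tau$ send the value of its content at $\tau$. This value is $b_i\tau^wf_i(\tau)+\psi(\tau)$ with $\deg\psi<t+m=w$. The sum has degree less than $3Q/4\le Q-1$, so interpolation recovers $f_i$.

Let $\G=\G_0^\flat$, formed with a formula of length $L\le c_0s$. Its length is $n=L(Q-1)^{6Q}=k^{O(\log\log k)}$. By Lemma~\ref{lem:descent}, its servers split into groups of size $L(Q-1)$, each of which delivers $sm$ bits of $f_i$ with at most one bit per server. Averaging over the groups gives a vector in $\mathcal{D}_i$ with all entries at most $L(Q-1)/(nsm)\le4c_0/n$. This holds for every $i$, so $\G$ has rank $k$ and the claim follows.
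\end{proof}

\appendix[Proofs of Lemmas and Corollaries]

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
(a) Remove from \eqref{eq:scheme} the terms with $\vek{g}_l\in\langle\vek{e}\rangle$. The remaining sum is $\vek{e}\otimes\mathbf{B}$ with $\rank\mathbf{B}\ge m-N_0$. Choose $\mathbf{L}$ and $\mathbf{R}$ with $\mathbf{LBR}=\I_{m-N_0}$, and put $\A'_l=\mathbf{L}\A_l\mathbf{R}$ for the remaining servers.

(b) Write each $\A_l$ as a sum of $\rank\A_l$ matrices $\vek{u}_p\vek{v}_p^\top$, numbered like the $\vek{x}_p$. Let $\mathbf{U}$ have columns $\vek{u}_p$ and $\mathbf{V}$ have rows $\vek{v}_p^\top$. Applying $\theta$ to the first factor of \eqref{eq:scheme} gives $\mathbf{U}\D_\theta\mathbf{V}=\theta(\vek{e})\I_m$. Put $C=\mathbf{V}\K^m$. If $\eta(\vek{e})\ne0$, then $C$ and $\D_\eta C$ have dimension $m$, and $\mathbf{U}$ is injective on $\D_\eta C$. If $\theta(\vek{e})=0$, then $\mathbf{U}$ annihilates $\D_\theta C$.
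\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
By continuity, we may assume that $\vek{r}$ comes from a scheme of file length $m$.

(a) Let $\eta$ be the linear form with kernel $\mathcal{H}$ and $\eta(\vek{e}_i)=1$. Then $\sum_l\eta(\vek{g}_l)\A_l=\I_m$, and rank is subadditive.

(b) Equation \eqref{eq:scheme} persists in $\F_q^k/\mathcal{F}$, with the non-zero image $\vek{e}$ of $\vek{e}_i$ as target. We may thus assume $\mathcal{F}=\{\vek{0}\}$. Let $N_0$ be as in Lemma~\ref{lem:subspace}(a), and let $N_1$ be the sum of $\rank\A_l$ over $\vek{g}_l\notin\langle\vek{e}\rangle$. The claim is $N_1\ge2(m-N_0)$, so assume $N_0<m$. Apply Lemma~\ref{lem:subspace}(b) to the scheme from Lemma~\ref{lem:subspace}(a). Then $N\le N_1$ and $\dim C=m-N_0$. Choose $\theta$ with kernel exactly $\langle\vek{e}\rangle$, so that $\T=\D_\theta$ is invertible, and $\eta$ with $\eta(\vek{e})\ne0$. The sum $\T C+\D_\eta C$ is direct, which gives $N\ge2(m-N_0)$.

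(c) With the same notation and $\vek{e}=\vek{e}_i$, the claim is $N_1\ge3(m-N_0)$. Let $\eta$ be the binary form that defines the given hyperplane, so that $\D_\eta=\I$. In characteristic two, $\vek{x}\mapsto\theta(\vek{x})^2$ is also $\F_2$-linear and vanishes at $\vek{e}_i$. Its diagonal matrix is $\T^2$, so $C\cap(\T C+\T^2C)=\{\vek{0}\}$. Suppose that $\vek{c}_0+\T\vek{c}_1+\T^2\vek{c}_2=\vek{0}$ with all $\vek{c}_j\in C$. Then $\vek{c}_0=\vek{0}$. Cancelling $\T$ gives $\vek{c}_1=\vek{0}$ in the same way, and then $\vek{c}_2=\vek{0}$. Hence $N\ge3\dim C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
Sum \eqref{eq:load} over the servers with $\vek{g}_l\notin\mathcal{H}$ and use Lemma~\ref{lem:ineq}(a). The weight of a non-zero codeword is the number of columns outside a hyperplane, and every hyperplane misses some $\vek{e}_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
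Write $\A_l=\vek{u}_l\vek{v}_l^\top$, with $\vek{u}_l=\vek{0}$ for $l\notin\Lambda$. On $\F_Q^m\cong\F_2^{sm}$, define $\A_{l,\nu}\vek{y}=\beta_\nu(\vek{v}_l^\top\vek{y})\,\omega_\nu\vek{u}_l$. This map has rank at most one over $\F_2$. For every row $j$,
\[
\sum_{l,\nu}\alpha_\nu(g_{l,j})\A_{l,\nu}\vek{y}=\sum_lg_{l,j}(\vek{v}_l^\top\vek{y})\vek{u}_l=\sum_lg_{l,j}\A_l\vek{y},
\]
which is $\vek{y}$ if $j=i$ and $\vek{0}$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $b=\lceil6w/t\rceil$. We choose the sets one at a time as graphs of functions $[w]\to[b]$. A uniform function agrees with a given one in more than $t$ places with probability at most
\[
\binom w{t+1}b^{-t-1}\le\Bigl(\frac{ew}{(t+1)b}\Bigr)^{t+1}\le2^{-t-1}.
\]
So there is a valid next choice as long as at most $2^t$ sets have been chosen.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
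Let $X=\vek{g}_l$ for a uniform $l\in[n]$. By the chain rule, $\log n\ge H(X)\ge\sum_iH(X_i\mid X_j,\,j\ne i)$. A bit that equals one with probability $p$ has entropy at least $2\min\{p,1-p\}$. Hence the $i$th term is at least $2\pi_i/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
If $\lambda\le a_i$, the right side is not positive. Otherwise, let $a_i<\lambda'<\lambda$. There is a scheme for $f_i$, of some file length $m_0$, in which all ranks are at most $\beta=m_0/\lambda'$. Lemma~\ref{lem:subspace}(a) turns it into a scheme that uses no column in $\{\vek{0},\vek{e}_i\}$. Its file length $m$ and total rank $N$ satisfy
\begin{equation}\label{eq:mN}
m\ge\beta(\lambda'-a_i),\qquad\Delta:=N-2m\le\beta(n-2\lambda'+a_i).
\end{equation}
Take $\vek{x}_1,\dots,\vek{x}_N$ and $C\subseteq\K^N$ from Lemma~\ref{lem:subspace}(b). Let $\D_j$ be the diagonal matrix of the $j$th coordinate form. The $\D_j$ are commuting projections. Choose $\theta_j\in\K$, $j\ne i$, linearly independent over $\F_2$. Then $\T=\sum_{j\ne i}\theta_j\D_j$ is invertible.

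For a subspace $B\subseteq\K^N$, put $W(B)=\sum_{j\ne i}\D_jB$. Call $B$ \emph{admissible} if $\dim B=m$ and $\dim W(B)\le m+\Delta$. Since $\D_iC$ has dimension $m$ and meets $W(C)$ trivially, $C$ is admissible. We move it in small steps to a subspace that is invariant under all $\D_j$ with $j\ne i$.

For $j\ne i$ and any subspace $B$, define
\[
B^{(j)}=\D_jB\oplus(B\cap\ker\D_j).
\]
This space has the same dimension as $B$ and is invariant under $\D_j$. Because the projections commute, it is also invariant under every $\D_{j'}$ that preserves $B$, and $W(B^{(j)})\subseteq W(B)^{(j)}$. In particular, $B^{(j)}$ is admissible if $B$ is.

Let $B$ be admissible. The spaces $\T B$ and $\D_jB$ lie in $W(B)$, and $\T$ maps $\im\D_j$ onto itself. Therefore
\[
\dim(B\cap\im\D_j)=\dim(\T B\cap\im\D_j)\ge\dim(\T B\cap\D_jB)\ge\dim\D_jB-\Delta.
\]
As $B\cap B^{(j)}$ contains $(B\cap\im\D_j)\oplus(B\cap\ker\D_j)$, it has dimension at least $m-\Delta$. Starting from $C$ and applying the operation once for each $j\ne i$, we obtain an $m$-dimensional space $C^*$ that is invariant under all these $\D_j$, with $\dim(C\cap C^*)\ge m-(k-1)\Delta$.

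Both $\T$ and $\D_i$ are injective on $C$, and $\T C\cap\D_iC=\{\vek{0}\}$. Since $\T C^*\subseteq C^*$,
\begin{equation}\label{eq:growth}
\dim(C^*+\D_iC^*)\ge2\dim(C\cap C^*)\ge2m-2(k-1)\Delta.
\end{equation}
Group the coordinates $p\in[N]$ by the coset of $\langle\vek{e}_i\rangle$ that contains $\vek{x}_p$. The projection onto a group is a product of matrices $\D_j$ and $\I-\D_j$ with $j\ne i$. Hence $C^*$ is the direct sum of its projections onto the groups. Let $B$ be the summand for the coset $\{\vek{x},\vek{x}+\vek{e}_i\}$. Since $B+\D_iB=B+(\I-\D_i)B$, the difference $\dim(B+\D_iB)-\dim B$ is at most the smaller of the ranks of $\D_i$ and $\I-\D_i$ on this group. That rank is at most $\beta\min\{\chi(\vek{x}),\chi(\vek{x}+\vek{e}_i)\}$. Summing over the groups and using \eqref{eq:growth}, we find $\beta\pi_i\ge m-2(k-1)\Delta$. Insert \eqref{eq:mN}, divide by $\beta$, and let $\lambda'\to\lambda$.
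\end{proof}

\end{document}
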